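\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Deep learning for $\psi$-weakly dependent processes:\\ exact rates in the sample size and the confidence level}
\author{Claude}
\date{Autonomous unpublished manuscript}
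\maketitle

\noindent\textbf{Abstract}:
We study sparse deep neural networks trained on a $\theta$-, $\eta$-, $\kappa$- or $\lambda$-weakly dependent process with coefficients of order $r^{-\gamma}$.
For $\gamma>3$, Kengne and Wade obtained for empirical risk minimization (ERM) the rate $n^{-1/\alpha}$, for every $\alpha>2$.
We show that $\gamma>1$ gives the rate $n^{-1/2}$ for every fixed architecture, and we determine the effect of the confidence level $1-\delta$.
For all $n$ and $\delta$, the excess risk of ERM is at most of order $\sqrt{\log(1/\delta)/n}+(n^{\gamma}\delta)^{-1/(\gamma+1)}$, and this order is attained in binary classification.
ERM is not minimax optimal. A block selection rule replaces the second term by $(n^\gamma\delta)^{-1}$ under $\theta$- or $\eta$-dependence and by $(n^\gamma\delta)^{-1/2}$ under $\kappa$- or $\lambda$-dependence, and no algorithm does better.
For $\gamma<1$, the optimal exponent of $n$ is $\gamma/(\gamma+1)$ for the first pair of conditions and $\gamma/2$ for the second.

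\medskip
{\em Keywords:} Deep neural networks, $\psi$-weak dependence, ERM principle, generalization bound, Fuk--Nagaev inequality, minimax rate.

\section{Introduction}
The statistical theory of deep neural networks (DNNs) is well developed for independent observations, see for instance \cite{OK}, \cite{SH}. Time series call for other tools, and many simple models are not even strongly mixing. The $\psi$-weak dependence of Doukhan and Louhichi \cite{DL}, \cite{DDLLLP} covers such models. It only bounds covariances between Lipschitz functions of the past and of the future, so it provides no coupling with an independent sequence.

\medskip
Let $D_n=\{Z_1,\ldots,Z_n\}$ be observed from a stationary process $Z_t=(X_t,Y_t)$, $t\in\Z$, with values in $\mathcal Z=\mathcal X\times\mathcal Y\subset\R^d\times\R$. Let $\cH$ be the class of DNNs in (\ref{defH}) and let $\ell$ be a loss function. Writing $\ell(h,z)=\ell(h(x),y)$ for $z=(x,y)$, the risk and the empirical risk of $h\in\cH$ are
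\[ R(h)=\E[\ell(h,Z_0)],\qquad \widehat R_n(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i). \]
The empirical risk minimization (ERM) algorithm returns
\[ \widehat h_n\in\argmin_{h\in\cH}\widehat R_n(h), \]
where, as usual, empirical minimizers are assumed to exist and to be measurable. We are interested in the excess risk within the class and in the uniform deviation,
\[ \cE(h)=R(h)-\inf_{h'\in\cH}R(h'),\qquad \Delta_n=\sup_{h\in\cH}|R(h)-\widehat R_n(h)|. \]

\medskip
Our starting point is the work of Kengne and Wade \cite{KW}. Their Theorem 4.3 bounds $R(\widehat h_n)-\widehat R_n(\widehat h_n)$ and $\cE(\widehat h_n)$ by $\mathcal O(n^{-1/\alpha})$, for any $\alpha>2$ and $n$ large enough, when the dependence coefficients are $\mathcal O(r^{-\gamma})$ with $\gamma>3$. Their Theorem 4.2 gives a slower rate under the stronger decay condition of \cite{DN}. The subsequent papers \cite{K}, \cite{KWsparse}, \cite{KWpen}, \cite{KWrobust} treat approximation error, penalization and unbounded losses; under $\psi$-weak dependence, their rates remain slower than $n^{-1/2}$.

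More is known under other dependence conditions. For $\beta$-mixing data, coupling gives the rate $n^{-1/2}$ under summable coefficients \cite{DMR} and the rate $n^{-\gamma/(\gamma+1)}$ when $\gamma<1$ \cite{DM}. For strongly mixing data, the uniform results of \cite{AP}, \cite{BH} ask for a polynomial decay whose exponent grows with the dimension of the class, and those of \cite{DKMW} ask for geometric decay. Uniform tail bounds for linear processes are given in \cite{CW}. For the sums of a single function, the closest results to ours are the Fuk--Nagaev inequality of Rio \cite[Chapter 6]{Rio} under strong mixing, and the moment bounds of Fleming-V\'azquez \cite{FV} under a functional correlation bound with $\gamma>1$.

\medskip
We keep the setting of \cite{KW}, with an arbitrary fixed architecture and coefficients $\mathcal O(r^{-\gamma})$, and obtain the following results at confidence level $1-\delta$.
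\begin{itemize}
\item[(i)] \textbf{Generalization bound for the ERM algorithm}. For $\gamma>1$ and each of the four usual functions $\psi$, the generalization error and the excess risk are at most of order
\[ \sqrt{\log(1/\delta)/n}+(n^\gamma\delta)^{-1/(\gamma+1)} \]
for all $n$ and $\delta$. There is no factor $\log n$, and the condition on $\gamma$ involves neither the number of parameters nor the input dimension.
\item[(ii)] \textbf{An estimator that improves on ERM}. Running ERM on one well chosen block of the sample replaces the second term by $(n^\gamma\delta)^{-1}$ under $\theta$- or $\eta$-dependence, and by $(n^\gamma\delta)^{-1/2}$ under $\kappa$- or $\lambda$-dependence. The estimator does not depend on $\delta$.
\item[(iii)] \textbf{Long-range dependence}. For $\gamma<1$, ERM has the rate $n^{-\gamma/(\gamma+1)}$ under $\theta$- or $\eta$-dependence with bounded inputs, and the rate $n^{-\gamma/2+o(1)}$ in all cases.
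\item[(iv)] \textbf{Optimality in binary classification}. With the hinge loss, (i) is the exact worst-case order for ERM and (ii) is the exact minimax order, jointly in $n$ and $\delta$. The exponents in (iii) are minimax optimal, so the rate $n^{-1/2}$ fails for every $\gamma<1$.
\end{itemize}

Sections 2 and 3 describe the networks and the assumptions. The upper bounds are stated in Section 4 and the lower bounds in Section 5. Section 6 returns to the autoregressive models of \cite{KW}, and Section 7 contains the proofs.

\section{Deep Neural Networks}
Fix an activation function $\sigma:\R\to\R$, acting on vectors coordinatewise. A network with $L'$ hidden layers of widths $p_1,\ldots,p_{L'}$ is a map
\[ h=A_{L'+1}\circ\sigma\circ A_{L'}\circ\cdots\circ\sigma\circ A_1, \]
where $A_j:\R^{p_{j-1}}\to\R^{p_j}$ is affine, $p_0=d$ and $p_{L'+1}=1$. The vector $\theta(h)$ lists all the weights and shifts of the maps $A_j$, and $\|\theta(h)\|_0$ is its number of non-zero entries. For integers $L,N,S\ge1$ and real numbers $B,F>0$, we work with
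\begin{equation}\label{defH}
\cH=\cH_\sigma(L,N,B,F,S)=\Big\{h:\ L'\le L,\ \max_{1\le j\le L'}p_j\le N,\ \|\theta(h)\|_\infty\le B,\ \sup_{\mathcal X}|h|\le F,\ \|\theta(h)\|_0\le S\Big\}.
\end{equation}
The upper bounds below also hold for every non-empty subclass of $\cH$.

\section{Notations and assumptions}
We equip $\mathcal Z$ with the norm $\|(x,y)\|=\|x\|_\infty+|y|$, and $\mathcal Z^u$ with the sum of the norms of the $u$ components. The Lipschitz constant of $g$ is $\lip(g)$. We write $[t]_{\alpha}^{\beta}=\min(\beta,\max(\alpha,t))$, and $|I|$ for the cardinality of a set $I$.

\begin{Def}[\cite{DL}, \cite{DDLLLP}]\label{defwd}
The process $(Z_t)_{t\in\Z}$ is $\psi$-weakly dependent, with coefficients $\epsilon(r)$ decreasing to zero, if
\[ |\cov(g_1(Z_{s_1},\ldots,Z_{s_u}),g_2(Z_{t_1},\ldots,Z_{t_v}))|\le\psi(\lip(g_1),\lip(g_2),u,v)\,\epsilon(r) \]
whenever $r\ge1$, $s_1\le\cdots\le s_u\le s_u+r\le t_1\le\cdots\le t_v$, and $g_1,g_2$ are Lipschitz functions bounded by $1$ in absolute value.
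\end{Def}
We attach an exponent $a\in\{1,2\}$ to each of the four usual choices of $\psi$:
\[
\begin{array}{lll}
\theta\text{-dependence:}&\psi=v\lip(g_2),&a=1;\\
\eta\text{-dependence:}&\psi=u\lip(g_1)+v\lip(g_2),&a=1;\\
\kappa\text{-dependence:}&\psi=uv\lip(g_1)\lip(g_2),&a=2;\\
\lambda\text{-dependence:}&\psi=u\lip(g_1)+v\lip(g_2)+uv\lip(g_1)\lip(g_2),&a=2.
\end{array}
\]
In \cite{KW} the test functions are bounded and $1$-Lipschitz. That form of the condition implies the one above, because repeating every index $k$ times multiplies $u$ and $v$ by $k$ and divides the Lipschitz constants by $k$.

\medskip
Our assumptions are the following.
\begin{itemize}
\item[\textbf{(A1)}] The activation function $\sigma$ is $C_\sigma$-Lipschitz.
\item[\textbf{(A2)}] There are $\mathcal K_\ell,M>0$ such that $|\ell(u,y)-\ell(u',y')|\le\mathcal K_\ell(|u-u'|+|y-y'|)$ on $[-F,F]\times\mathcal Y$, and $0\le\ell(h,z)\le M$ on $\cH\times\mathcal Z$.
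\item[\textbf{(A3)}] The process $(Z_t)$ is stationary and $\psi$-weakly dependent for one of the four functions above, with $\epsilon(r)\le c_\epsilon r^{-\gamma}$ for all $r\ge1$ and some $c_\epsilon,\gamma>0$.
\item[\textbf{(A4)}] There are $s\in(0,1]$ and $m_X<\infty$ such that $\E[\max(1,\|X_0\|_\infty)^s]\le m_X^s$.
\end{itemize}
We say that \emph{the inputs are bounded} if $\max(1,\|x\|_\infty)\le m_X$ on $\mathcal X$, and we then take $s=1$. No condition on the inputs is displayed in \cite{KW}, but the sup-norm covering bound from \cite{OK} used there concerns bounded inputs; \textbf{(A4)} is weaker. The decay condition of \cite[Theorem 4.2]{KW} implies \textbf{(A3)} for every $\gamma$.

\medskip
Set $Q=(\max(N,d)+1)\max(B,1)(1+C_\sigma+|\sigma(0)|)$ and
\begin{equation}\label{consts}
K=\frac{2\mathcal K_\ell Q^{L+1}}{M},\qquad \Gamma=1+2c_\epsilon(K+K^a),\qquad V=S\Big(L\log Q+\log(1+Km_X)+\frac1s\Big).
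\end{equation}
Note that $\Gamma\ge1$ and $V\ge1$. Constants denoted by $C_\gamma$ or $C_{\gamma,k}$ depend only on their subscripts. Constants denoted by $C$, $C(\tau)$, $C(T)$ or $C(r)$ depend only on $(\gamma,\Gamma,V,M)$ and on the displayed argument. All of them may change from line to line, and none depends on $n$ or $\delta$.

\section{Uniform concentration and generalization bounds}
\subsection{Uniform concentration of the empirical risk}
All our upper bounds rest on the next proposition. Its first part is an inequality of Fuk--Nagaev type, uniform over the networks.

\begin{prop}\label{prop}
Assume \textbf{(A1)}--\textbf{(A4)}. The following bounds hold for all $n\ge1$ and $\varepsilon>0$.
\begin{enumerate}
\item[\rm1.] If $\gamma>1$, then
\begin{equation}\label{FN}
P(\Delta_n>\varepsilon)\le\exp\Big(C_\gamma V-\frac{n\varepsilon^2}{C_\gamma M^2\Gamma^{1/\gamma}}\Big)+\frac{C}{n^\gamma\varepsilon^{\gamma+1}}.
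\end{equation}
\item[\rm2.] Let $a=1$ and let the inputs be bounded. If $\gamma<1$, then $P(\Delta_n>\varepsilon)\le Cn^{-\gamma}\varepsilon^{-\gamma-1}$. The same bound holds if $\gamma=1$ and $\sum_r\epsilon(r)<\infty$, with $C$ depending also on $K\sum_r\epsilon(r)$.
\item[\rm3.] If $\gamma\le1$, then $P(\Delta_n>\varepsilon)\le C(\tau)n^{\tau-\gamma}\varepsilon^{-2}$ for every $\tau>0$.
\end{enumerate}
\end{prop}
In particular, the ERM algorithm is consistent within $\cH$ for every $\gamma>0$.

\subsection{Generalization bounds}
\begin{thm}\label{thm1}
Assume \textbf{(A1)}--\textbf{(A4)} with $\gamma>1$. For $n\ge1$ and $\delta\in(0,1)$, set
\[ \varepsilon_1(n,\delta)=C_\gamma M\Gamma^{1/(2\gamma)}\sqrt{\frac{V+\log(1/\delta)}{n}}+\frac{C}{(n^\gamma\delta)^{1/(\gamma+1)}}. \]
With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item[\rm(i)] $|R(\widehat h_n)-\widehat R_n(\widehat h_n)|\le\varepsilon_1(n,\delta)$;
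\item[\rm(ii)] $\cE(\widehat h_n)\le2\varepsilon_1(n,\delta)$.
\end{enumerate}
\end{thm}
For fixed $\delta$, the second term of $\varepsilon_1(n,\delta)$ is $o(n^{-1/2})$. Compared with \cite[Theorem 4.3]{KW}, the rate $n^{-1/\alpha}$ becomes $n^{-1/2}$, the condition $\gamma>3$ becomes $\gamma>1$, and the restrictions on $n$ disappear. The next theorem covers slower decay.

\begin{thm}\label{thm2}
Assume \textbf{(A1)}--\textbf{(A4)} with $\gamma\le1$. The conclusions of Theorem \ref{thm1} hold with $\varepsilon_1(n,\delta)$ replaced by
\begin{enumerate}
\item[\rm(i)] $C(n^\gamma\delta)^{-1/(\gamma+1)}$, under the conditions of part 2 of Proposition \ref{prop};
\item[\rm(ii)] $C(\tau)\,n^\tau(n^\gamma\delta)^{-1/2}$ for any $\tau>0$, in all cases.
\end{enumerate}
\end{thm}
A decreasing summable sequence is $\mathcal O(1/r)$. So, for $\theta$- or $\eta$-dependent data with bounded inputs, $\sum_r\epsilon(r)<\infty$ is already sufficient for the rate $n^{-1/2}$.

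\subsection{A block selection estimator}
The second term of $\varepsilon_1(n,\delta)$ reflects the possibility of one long atypical stretch in the sample. Such a stretch can be avoided by the selection rule of Nemirovski and Yudin \cite{NY}, in the metric form of Hsu and Sabato \cite{HS}. Related median-of-means methods for mixing data appear in \cite{LO}, \cite{LT}.

Let $\gamma>1$, $p=\lceil2\gamma/(\gamma-1)\rceil$, $n\ge4p$ and $l=\lfloor n/(4p)\rfloor$. For $1\le i,j\le2p-1$, put
\[ \widehat R^{(i)}(h)=\frac1l\sum_{t=(2i-2)l+1}^{(2i-1)l}\ell(h,Z_t),\qquad d_{ij}=\sup_{h\in\cH}|\widehat R^{(i)}(h)-\widehat R^{(j)}(h)|. \]
Let $\widehat\imath$ be the first index $i$ minimizing the median of $d_{i,1},\ldots,d_{i,2p-1}$, and define
\[ \widetilde h_n\in\argmin_{h\in\cH}\widehat R^{(\widehat\imath)}(h). \]
For $n<4p$, take $\widetilde h_n=\widehat h_n$.

\begin{thm}\label{thm3}
Assume \textbf{(A1)}--\textbf{(A4)} with $\gamma>1$. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
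\[ \cE(\widetilde h_n)\le C_\gamma M\Gamma^{1/(2\gamma)}\sqrt{\frac{V+\log(1/\delta)}{n}}+\frac{C}{(n^\gamma\delta)^{1/a}}. \]
\end{thm}

\begin{rmrk}
The leading terms in Theorems \ref{thm1} and \ref{thm3} are explicit in the architecture. The constant $C$ is not, and its value in our proof grows quickly with $V$. We make no claim of optimality with respect to $(L,N,B,S)$, nor for architectures that grow with $n$.
\end{rmrk}

\section{Application to binary classification: optimality of the rates}
Let $\mathcal Y=\{-1,1\}$, let $\mathcal X$ be bounded, and let $\ell(u,y)=\max(1-uy,0)$ be the hinge loss. Take any Lipschitz activation and any class (\ref{defH}) with $F=1$ and $B\ge1$. Then \textbf{(A1)}, \textbf{(A2)} and \textbf{(A4)} hold, with $\mathcal K_\ell=1$ and $M=2$.

Fix $\psi$, $\gamma$ and $c_\epsilon$, and let $\mathcal P$ be the set of laws of ergodic processes satisfying \textbf{(A3)}. A learning rule $\bar h_n$ is a measurable function of $D_n$ with values in $\cH$. Its guaranteed accuracy at confidence $1-\delta$ is
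\[ \mathfrak q(\bar h_n,\delta)=\inf\Big\{\varepsilon\ge0:\ \sup_{P\in\mathcal P}P\big(\cE(\bar h_n)>\varepsilon\big)\le\delta\Big\}. \]
The symbols $\asymp$ and $\gtrsim$ hide positive constants that depend on neither $n$ nor $\delta$.

\begin{thm}\label{thm4}
In this setting, the following hold for all $n\ge1$ and $\delta\in(0,2^{-8}]$. The infima are over all learning rules.
\begin{enumerate}
\item[\rm(i)] If $\gamma>1$, then
\begin{align*}
\mathfrak q(\widehat h_n,\delta)&\asymp\min\Big\{1,\ \sqrt{\log(1/\delta)/n}+(n^\gamma\delta)^{-1/(\gamma+1)}\Big\},\\
\inf_{\bar h_n}\mathfrak q(\bar h_n,\delta)\asymp\mathfrak q(\widetilde h_n,\delta)&\asymp\min\Big\{1,\ \sqrt{\log(1/\delta)/n}+(n^\gamma\delta)^{-1/a}\Big\}.
\end{align*}
\item[\rm(ii)] If $\gamma<1$ and $a=1$, then $\mathfrak q(\widehat h_n,\delta)\asymp\min\{1,(n^\gamma\delta)^{-1/(\gamma+1)}\}$ and $\inf_{\bar h_n}\mathfrak q(\bar h_n,\delta)\gtrsim n^{-\gamma/(\gamma+1)}$.
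\item[\rm(iii)] If $\gamma\le1$ and $a=2$, then $\inf_{\bar h_n}\mathfrak q(\bar h_n,\delta)\gtrsim\min\{1,(n^\gamma\delta)^{-1/2}\}$.
\end{enumerate}
\end{thm}

For $\gamma>1$, the rate of ERM is thus the same under the four conditions, whereas the minimax rate separates $\theta,\eta$ from $\kappa,\lambda$. The loss incurred by ERM can be polynomial. For $\gamma=3$ and $\delta=n^{-2}$, its accuracy is of order $n^{-1/4}$, while that of $\widetilde h_n$ is of order $\sqrt{\log n/n}$. This resembles the behaviour of the empirical mean of heavy-tailed independent data \cite{Cat}, although the loss is bounded here. At $\delta=n^{-\gamma}$, no rule has vanishing accuracy. Hence the unspecified sample size threshold in \cite[Theorem 4.3]{KW}, if it is to be uniform over $\mathcal P$, must grow polynomially in $1/\delta$.

\begin{rmrk}
Some gaps remain for $\gamma\le1$. When Theorem \ref{thm2}(i) does not apply, our upper and lower bounds on the rate in $n$ differ by a factor $n^{\tau}$, with $\tau>0$ arbitrary. In case (ii) above, the minimax rate is identified only for fixed $\delta$.
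\end{rmrk}

\section{Application to autoregressive models with exogenous covariates}
Consider the affine causal model of \cite{DK},
\[ Y_t=\mathcal M(Y_{t-1},Y_{t-2},\ldots;\chi_{t-1},\chi_{t-2},\ldots)\,\xi_t+f(Y_{t-1},Y_{t-2},\ldots;\chi_{t-1},\chi_{t-2},\ldots), \]
with i.i.d.\ innovations $\xi_t$ and autoregressive covariates $\chi_t$. Consider also its binary counterpart, in which $Y_t\in\{-1,1\}$ has conditional mean $f$. In both cases, the input $X_t$ consists of finitely many lags of $(Y_t,\chi_t)$.

Suppose that the contraction conditions of \cite[Sections 5.2 and 6]{KW} hold, and that all the Lipschitz coefficients of the model at lag $k$ are $\mathcal O(k^{-\gamma_0})$ with $\gamma_0>1$. As recorded there, on the basis of \cite{DW}, the stationary solution is integrable and $\theta$-dependent, with
\[ \epsilon(r)=\mathcal O\big((\log r/r)^{\gamma_0-1}\big). \]
So \textbf{(A4)} holds with $s=1$, and \textbf{(A3)} holds with $a=1$ and any $\gamma<\gamma_0-1$.

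For any loss satisfying \textbf{(A2)}, Theorems \ref{thm1} and \ref{thm3} then give the rate $n^{-1/2}$ as soon as $\gamma_0>2$, even with unbounded covariates. The same estimate of $\epsilon(r)$ yields the hypothesis of \cite[Theorem 4.3]{KW} only for $\gamma_0>4$. For $1<\gamma_0\le2$, Theorem \ref{thm2} still gives a polynomial rate.

\section{Proofs of the main results}
Under polynomial decay, the sums of one function have only polynomial tails, and a direct union bound over a net of $\cH$ is too costly. We first prove that the tail of a supremum is bounded by squared tails of the same supremum, up to an error that does not depend on the number of functions (Lemma \ref{square}). We then take the union bound in stages, with a fixed number of subclasses at each stage, and apply this inequality between stages. A class of cardinality $D$ then costs only a factor $D^\tau$, with $\tau$ arbitrarily small (Lemma \ref{finite}). The sub-Gaussian term is obtained last.

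\subsection{Preliminary lemmas}
By \textbf{(A3)} and (\ref{consts}), in the situation of Definition \ref{defwd},
\begin{equation}\label{cov}
w\ge1,\quad u\lip(g_1)\le Kw,\quad v\lip(g_2)\le Kw\quad\Longrightarrow\quad|\cov(g_1,g_2)|\le\Gamma w^ar^{-\gamma}.
\end{equation}
We will often use the elementary inequality
\begin{equation}\label{elem}
\min(1,x_1+x_2^k)\le x_1+x_2\qquad(x_1,x_2\ge0,\ k\ge1).
\end{equation}

A non-empty class $\cG$ of $K$-Lipschitz functions from $\mathcal Z$ to $[-1,1]$ is called \emph{admissible}. For integer intervals $I$ and $J$, define
\[ U_J(g)=\sum_{t\in J}\big(g(Z_t)-\E g(Z_0)\big),\qquad W_\cG(I)=\sup_{g\in\cG}\max_{J\subset I}|U_J(g)|,\qquad P_\cG(n,x)=P\big(W_\cG([1,n])>x\big). \]
We abbreviate $U_n=U_{[1,n]}$, and we identify a function $g$ with the class $\{g\}$. The quantity $W_\cG(I)$ increases with $I$, is subadditive over partitions of $I$ into intervals, and is at most $2|I|$. It is a $K$-Lipschitz function of $(Z_t)_{t\in I}$, however large $\cG$ is; in particular it is measurable. By Markov's inequality,
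\begin{equation}\label{markov}
P_\cG(n,x)\le\frac{2n}{x}\,\E\sup_{g\in\cG}|g(Z_0)|.
\end{equation}

Let $f_h=\ell(h,\cdot)/M$ and $\cF=\{f_h:h\in\cH\}$. The first lemma is the usual discretization of the parameters (compare \cite{OK}, \cite{SH}), written so as to allow unbounded inputs.

\begin{lem}\label{net}
Each $f_h$ is $K/2$-Lipschitz, with values in $[0,1]$. For each $k\ge1$ there is a map $\pi_k:\cH\to\cF$, taking at most $e^{6Vk}$ values, such that for all $h\in\cH$ and $z=(x,y)\in\mathcal Z$,
\[ |f_h(z)-\pi_kh(z)|\le\min\big\{1,\ 2^{-k/s}\max(1,\|x\|_\infty)/m_X\big\}. \]
At $z=Z_0$, the right-hand side has expectation at most $2^{-k}$. If the inputs are bounded, it is at most $2^{-k}$ everywhere.
\end{lem}
\begin{proof}
Every layer is $Q$-Lipschitz for the sup-norm, so $\lip(h)\le Q^{L+1}$ and $\lip(f_h)\le K/2$.

Let $h,h'$ have the same architecture and parameters within $\tau$ of each other in sup-norm. Fix $x$ and set $\langle x\rangle=\max(1,\|x\|_\infty)$. By induction, the output of layer $j$ has norm at most $Q^j\langle x\rangle$. The distance $d_j$ between the two outputs of layer $j$ satisfies $d_0=0$ and $d_j\le Q(\tau Q^{j-1}\langle x\rangle+d_{j-1})$. Hence $d_j\le jQ^j\tau\langle x\rangle$, and
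\[ |f_h(z)-f_{h'}(z)|\le\tfrac12K(L+1)\tau\langle x\rangle. \]

Take $\tau=2^{1-k/s}/(K(L+1)m_X)$, and cut $[-B,B]$ into at most $1+2B/\tau\le Q^{L+1}(1+Km_X)2^{k/s}$ intervals of length at most $\tau$. Fix one parametrization of each $h\in\cH$. Group the networks by architecture, by the support of $\theta(h)$, and by the intervals containing the non-zero parameters. There are at most $Q^L$ architectures, each with fewer than $Q^{L+2}$ parameters and so with at most $Q^{(L+2)S}$ supports. The logarithm of the number of groups is therefore at most
\[ (L+(2L+3)S)\log Q+S\log(1+Km_X)+Sk/s\le6Vk. \]
Choose one network $h'$ in each non-empty group, and put $\pi_kh=f_{h'}$ on that group. The bound on the expectation follows from $\min(1,t)\le t^s$.
\end{proof}

Set $\pi_0h=0$, and define the admissible classes
\[ \cG_j=\{\pi_jh-\pi_{j-1}h:h\in\cH\}\quad(j\ge1),\qquad\cR_k=\{f_h-\pi_kh:h\in\cH\}\quad(k\ge0). \]
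Then $\cR_0=\cF$ and $|\cG_j|\le e^{12Vj}$. The envelope of $\cG_j$ has expectation at most $b_j=\min(1,3\cdot2^{-j})$, and it is bounded by $b_j$ if the inputs are bounded. Since $\pi_kh\to f_h$ pointwise and boundedly,
\begin{equation}\label{chain}
W_{\cR_k}\le\sum_{j>k}W_{\cG_j},\qquad W_\cF\le\sum_{j=1}^kW_{\cG_j}+W_{\cR_k}.
\end{equation}

The next lemma is in the spirit of the inequality of Hoffmann-J{\o}rgensen \cite{HJ} and of the bisection argument in \cite[Section 12]{Bil}. Its error term is small enough because each pair of blocks that we compare is separated by a gap as long as the blocks themselves.

\begin{lem}\label{square}
Suppose that $\gamma\ne a-1$, and set $\zeta=\min(1,|\gamma+1-a|)/(8(1+\gamma))$ and $c=(1-2^{-\zeta})/16$. For every admissible $\cG$, all $n\ge1$ and all $x>0$,
\begin{equation}\label{defect}
P_\cG(n,x)\le4\sum_{m}\frac nm\,P_\cG\big(m,\,cx(m/n)^\zeta\big)^2+\mathsf e(n,x),
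\end{equation}
where $m$ runs over the powers of two in $[1,n]$, and
\[ \mathsf e(n,x)=C_\gamma\Gamma\,nx^{-1-\gamma}\ \text{ if }\gamma>a-1,\qquad\mathsf e(n,x)=C_\gamma\Gamma\,n^{2-\gamma}x^{-2}\ \text{ if }a=2,\ \gamma<1. \]
The proof uses only stationarity, (\ref{cov}) and $\Gamma\ge1$.
\end{lem}
\begin{proof}
If $x\ge2n$, the left-hand side vanishes. If $x\le8$, then $\mathsf e(n,x)\ge1$ for $C_\gamma$ large. So let $8<x<2n$. Let $m_0$ and $n'$ be the powers of two with $x/16<m_0\le x/8$ and $n\le n'<2n$; then $1\le m_0<n'/4$. Write $W=W_\cG$. For a power of two $m$, cut $[1,n']$ into consecutive blocks $I_{m,i}$ of length $m$, and put
\[ \mathsf A_m=\max_iW(I_{m,i}\cup I_{m,i+1}),\qquad\mathsf B_m=\max_{j-i\in\{2,3\}}\min\big(W(I_{m,i}),W(I_{m,j})\big). \]
Two consecutive blocks of length $2m$ consist of four blocks of length $m$. Among these four, any two with $W>\mathsf B_m$ are adjacent. So, outside one pair of adjacent blocks, the two remaining blocks have $W\le\mathsf B_m$. By subadditivity, $\mathsf A_{2m}\le\mathsf A_m+2\mathsf B_m$. Since $\mathsf A_{m_0}\le4m_0\le x/2$,
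\[ W([1,n])\le\mathsf A_{n'/2}\le\frac x2+2\sum_{m_0\le m\le n'/4}\mathsf B_m. \]
For the powers of two $m$ in this range, let $y_m=2cx\big((m/n)^\zeta+(m_0/m)^\zeta\big)$. Then $\sum_my_m\le x/4$, and therefore $P_\cG(n,x)\le\sum_mP(\mathsf B_m>y_m)$.

At most $4n/m$ pairs of blocks $I,I'$ enter $\mathsf B_m$, and the two blocks of a pair are at distance at least $m$. Apply (\ref{cov}) to $[2W(I)/y_m-1]_0^1$ and $[2W(I')/y_m-1]_0^1$ with $w=4m/y_m$; we have $w\ge1$ because $y_m\le x/4<4m_0$. This gives
\[ P\big(W(I)>y_m,\ W(I')>y_m\big)\le P_\cG(m,y_m/2)^2+\Gamma(4m/y_m)^am^{-\gamma}. \]
As $y_m/2\ge cx(m/n)^\zeta$, the squares contribute at most the sum in (\ref{defect}). The other terms contribute at most
\[ 64\,\Gamma n\sum_mm^{a-1-\gamma}y_m^{-a}. \]
Note that $a\zeta\le|\gamma+1-a|/4$. If $\gamma>a-1$, use $y_m\ge2cx(m_0/m)^\zeta$. The last sum is then bounded by a decreasing geometric series, and so by $C_\gamma x^{-a}m_0^{a-1-\gamma}\le C_\gamma x^{-1-\gamma}$. If $a=2$ and $\gamma<1$, use $y_m\ge2cx(m/n)^\zeta$. The series is then increasing, and the sum is at most $C_\gamma x^{-2}n^{1-\gamma}$.
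\end{proof}

A \emph{gauge} is a function $(n,x)\mapsto An^\beta x^{-q}$ with $A\ge0$, $\beta\ge1$ and $0<q\le2+\gamma$. We say that $\cG$ has \emph{defect} $\mathsf e$ if $\mathsf e$ is a gauge and (\ref{defect}) holds for all $n$ and $x$. Since $q\zeta\le1/4$, every gauge $\mathsf g$ satisfies $\mathsf g(m,cx(m/n)^\zeta)\le C_\gamma(m/n)^{3/4}\mathsf g(n,x)$ for $m\le n$. Consequently,
\begin{equation}\label{gauge}
\sum_m\frac nm\,\mathsf g\big(m,cx(m/n)^\zeta\big)^{2k}\le C_{\gamma,k}\,\mathsf g(n,x)^{2k}\qquad(k\ge1).
\end{equation}

\begin{lem}\label{iter}
Let $\cG$ have defect $\mathsf e$, let $\mathsf g$ be a gauge, and let $\bar n\le\infty$. If $P_\cG\le\mathsf g$ for all $n\le\bar n$ and $x>0$, then in the same range $P_\cG\le C_{\gamma,k}(\mathsf g^k+\mathsf e)$, for every integer $k\ge1$.
\end{lem}
\begin{proof}
The case $k=1$ is clear. If the bound holds for $k$, then (\ref{defect}) and (\ref{gauge}) give $P_\cG\le C_{\gamma,k}(\mathsf g^{2k}+\mathsf e^2)+\mathsf e$. Where $\mathsf g\le1$ and $\mathsf e\le1$, this implies the bound for $k+1$. Elsewhere that bound is trivial, since $P_\cG\le1$.
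\end{proof}

We now treat three cases together. In each case we fix a gauge $\mathsf u$, an exponent $\rho$, and the meaning of ``$\cG$ has size $b$'' for $b\in(0,1]$:
\[
\begin{array}{lllll}
\text{(I)}&\gamma>1:&\mathsf u=nx^{-2},&\rho=1-1/\gamma,&\E\sup_{g\in\cG}|g(Z_0)|\le b;\\[2pt]
\text{(II)}&\text{as in part 2 of Proposition \ref{prop}}:&\mathsf u=nx^{-1-\gamma},&\rho=\gamma,&\sup_{g\in\cG}\|g\|_\infty\le b;\\[2pt]
\text{(III)}&a=2,\ \gamma<1:&\mathsf u=n^{2-\gamma}x^{-2},&\rho=0,&b=1.
\end{array}
\]
In each case, the exponent $q$ of $\mathsf u$ is at most $2$. We claim that
\begin{equation}\label{sizedefect}
\text{every admissible class of size $b$ has defect }Cb^\rho\mathsf u.
\end{equation}
In case (III), this is Lemma \ref{square}. In case (I), (\ref{markov}) allows us to replace the error term of Lemma \ref{square} by
\[ \min(Cnx^{-1-\gamma},2nb/x)\le(Cnx^{-1-\gamma})^{1/\gamma}(2nb/x)^{1-1/\gamma}\le Cb^\rho nx^{-2}. \]
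In case (II), (\ref{cov}) remains true with $(K/b,\Gamma/b)$ in place of $(K,\Gamma)$. Lemma \ref{square}, applied to $\cG/b$ at level $x/b$, then gives the error term $C_\gamma(\Gamma/b)n(x/b)^{-1-\gamma}=Cb^\gamma\mathsf u$. This proves (\ref{sizedefect}).

Define
\[ \Lambda(\cG)=\sup_{n\ge1,\ x>0}\frac{P_\cG(n,x)}{\mathsf u(n,x)}. \]

\begin{lem}\label{single}
In cases {\rm(I)--(III)}, every admissible function $g$ of size $b$ satisfies $\Lambda(g)\le Cb^\rho$.
\end{lem}
\begin{proof}
Fix $\bar n<\infty$. Let $\Lambda$ and $\Lambda'$ be the suprema, over $n\le\bar n$ and $x>0$, of $P_g(n,x)/\mathsf u(n,x)$ and of $P(|U_n(g)|>x)/\mathsf u(n,x)$. Both are finite, because the probabilities vanish for $x\ge2n$. It suffices to bound $\Lambda$ independently of $\bar n$.

Let $T\ge2$ be an integer. For $T<n\le\bar n$, cut $[1,n]$ into at most $T$ consecutive blocks $I_i$ of length $l=\lceil n/T\rceil\le2n/T$, the last one possibly shorter. By (\ref{sizedefect}) and Lemma \ref{iter},
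\begin{equation}\label{block}
P(W_g(I_i)>y)\le C_\gamma\big(\Lambda\mathsf u(l,y)\big)^2+Cb^\rho\mathsf u(l,y)\qquad(y>0).
\end{equation}
Below, $\mathsf u$ stands for $\mathsf u(n,x)$.

\medskip\noindent\emph{Step 1: from sums to maxima.} We have
\[ W_g([1,n])\le2\max_{k\le n}|U_k(g)|\le2\max_{il\le n}|U_{il}(g)|+2\max_iW_g(I_i). \]
Since $\mathsf u(l,x/4)\le32\mathsf u/T$, a union bound and (\ref{block}) give
\[ P_g(n,x)\le16T\Lambda'\mathsf u+C_\gamma T^{-1}(\Lambda\mathsf u)^2+Cb^\rho\mathsf u. \]
This also holds for $n\le T$, by a union bound over $k\le n$. From (\ref{elem}), $\Lambda\le16T\Lambda'+(C_\gamma/T)^{1/2}\Lambda+Cb^\rho$. Taking $T\ge4C_\gamma$, we obtain
\begin{equation}\label{step1}
\Lambda\le C_\gamma\Lambda'+Cb^\rho.
\end{equation}

\medskip\noindent\emph{Step 2: the cases with $q=2$.} In case (I), $\var\,g(Z_0)\le b$ and $|\cov(g(Z_0),g(Z_r))|\le\min(b,\Gamma r^{-\gamma})$, so
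\begin{equation}\label{var}
\var\,U_n(g)\le n\Big(b+2\int_0^\infty\min(b,\Gamma r^{-\gamma})\,dr\Big)\le\frac3\rho\,\Gamma^{1/\gamma}b^\rho\,n.
\end{equation}
In case (III), $\var\,U_n(g)\le n(1+2\Gamma\sum_{r<n}r^{-\gamma})\le Cn^{2-\gamma}$. In case (II) with $\gamma=1$, Definition \ref{defwd} applied to $g/b$ gives $|\cov(g(Z_0),g(Z_r))|\le2Kb\,\epsilon(r)$, so $\var\,U_n(g)\le Cbn$. In these three situations, Chebyshev's inequality gives $\Lambda'\le Cb^\rho$, and (\ref{step1}) concludes.

\medskip\noindent\emph{Step 3: case {\rm(II)} with $\gamma<1$.} Here $q=1+\gamma\in(1,2)$, and $T$ is again a free parameter. We bound $P(|U_n(g)|>x)$, which vanishes unless $x<2nb$. If $n\le T$ and $x<2nb$, then $4Tb^\gamma\mathsf u\ge1$. So let $n>T$, and put
\[ \xi_i=[U_{I_i}(g)/x]_{-1}^1,\qquad\Phi_i=\E\min\big(U_{I_i}(g)^2/x^2,\ |U_{I_i}(g)|/x\big),\qquad\Phi=\sum_i\Phi_i. \]
With $y_0=(\Lambda l)^{1/q}$, (\ref{block}) gives $P(|U_{I_i}(g)|>y)\le\min(1,C_\gamma(y_0/y)^{2q})+Cb^\gamma ly^{-q}$. Since $1<q<2$,
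\[ \Phi_i\le2\int_0^\infty\min(y/x^2,1/x)\,P(|U_{I_i}(g)|>y)\,dy\le C_\gamma y_0^2/x^2+Cb^\gamma lx^{-q}. \]
Hence $\Phi\le C_\gamma T^{1-2/q}(\Lambda\mathsf u)^{2/q}+Cb^\gamma\mathsf u$.

Each of $P(\xi_i\ne U_{I_i}(g)/x)$, $\E\xi_i^2$ and $|\E\xi_i|$ is at most $\Phi_i$; the last bound uses $\E U_{I_i}(g)=0$. For $|i-j|\ge2$, (\ref{cov}) with $w=2n/x\ge1$ gives
\[ |\cov(\xi_i,\xi_j)|\le\Gamma\,\frac{2n}x\Big(\frac nT\Big)^{-\gamma}=2\Gamma T^\gamma(x/n)^\gamma\,\mathsf u\le C(T)b^\gamma\mathsf u. \]
The terms with $|i-j|\le1$ contribute at most $3\Phi$ to the variance of $\sum_i\xi_i$. Therefore
\[ P(|U_n(g)|>x)\le\Phi+\E\Big(\sum_i\xi_i\Big)^2\le4\Phi+\Phi^2+C(T)b^\gamma\mathsf u. \]
Applying (\ref{elem}) first to $\Phi^2$, and then with the exponent $2/q$, we get $\Lambda'\le C_\gamma T^{q/2-1}\Lambda+C(T)b^\gamma$. Insert this in (\ref{step1}). As $q<2$, we can choose $T$, depending only on $\gamma$, so that the coefficient of $\Lambda$ on the right is at most $1/2$.
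\end{proof}

\begin{lem}\label{finite}
In cases {\rm(I)--(III)}, for every $\tau>0$, every finite admissible class $\cG$ of size $b$ satisfies
\[ \Lambda(\cG)\le C(\tau)\,|\cG|^\tau\,b^\rho. \]
\end{lem}
\begin{proof}
Fix an integer $k\ge2/\tau$, and then an integer $T\ge2$ larger than the constant $C_{\gamma,k}$ of Lemma \ref{iter}. Let $\Lambda_j$ be the maximum of $\Lambda(\cG')$ over the non-empty subclasses $\cG'\subset\cG$ with $|\cG'|\le T^j$. By Lemma \ref{single}, $\Lambda_0\le Cb^\rho$. By (\ref{sizedefect}), all subclasses have the same defect $Cb^\rho\mathsf u$.

A subclass $\cG'$ with $|\cG'|\le T^{j+1}$ is the union of at most $T$ subclasses with at most $T^j$ elements each. Applying Lemma \ref{iter} to each of them,
\[ P_{\cG'}\le T^2\big((\Lambda_j\mathsf u)^k+Cb^\rho\mathsf u\big). \]
By (\ref{elem}),
\[ \Lambda_{j+1}\le T^{2/k}\Lambda_j+CT^2b^\rho\le T^\tau\Lambda_j+CT^2b^\rho. \]
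Hence $\Lambda_j\le C(\tau)T^{j\tau}b^\rho$. Take $j$ with $T^{j-1}<|\cG|\le T^j$.
\end{proof}

\begin{lem}\label{rest}
In cases {\rm(I)} and {\rm(II)}, $\Lambda(\cR_k)\le C2^{-\rho k/2}$ for all $k\ge0$.
\end{lem}
\begin{proof}
The class $\cG_j$ has size $b_j$. Lemma \ref{finite} with $\tau=\rho\log2/(24V)$ gives $\Lambda(\cG_j)\le C2^{-\rho j/2}$. The numbers $x_j=(2^{\rho/8}-1)2^{-\rho(j-k)/8}x$, $j>k$, add up to $x$. By (\ref{chain}) and $q\le2$,
\[ P_{\cR_k}(n,x)\le\sum_{j>k}\Lambda(\cG_j)\mathsf u(n,x_j)\le C\mathsf u(n,x)\sum_{j>k}2^{-\rho j/2}2^{\rho(j-k)/4}\le C2^{-\rho k/2}\mathsf u(n,x).\qedhere \]
\end{proof}

In case (I), we may also apply Lemma \ref{iter} with the defect given by Lemma \ref{square}. For every admissible $\cG$ and every integer $r\ge1$, this yields
\begin{equation}\label{poly}
P_\cG(n,x)\le C(r)\Big\{\big(\Lambda(\cG)\,nx^{-2}\big)^r+nx^{-1-\gamma}\Big\}.
\end{equation}
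The last lemma gives a sub-Gaussian bound for one function, up to a small power of $n$.

\begin{lem}\label{gauss}
Let $\gamma>1$ and $\nu=(\gamma-1)/(16(\gamma+1))$. Let $g$ be admissible, with $\var\,U_m(g)\le vm$ for all $m$. If $v\ge n^{-\nu}$ and $1\le t\le\nu\log n$, then
\[ P_g\big(n,14\sqrt{vnt}\big)\le4e^{-t}+Cn^{-4\nu}. \]
\end{lem}
\begin{proof}
Let $y=\sqrt{vn/t}$, so that $y\ge n^{1/2-\nu}$. Cut $[1,n]$ into $T\le2n^{8\nu}$ consecutive blocks $I_i$ of length $l=\lceil n^{1-8\nu}\rceil$, the last one possibly shorter. Let $\Omega$ be the event that $W_g(I_i)\le y$ for all $i$. By Lemma \ref{single} and (\ref{poly}) with $r=2$,
\[ P(\Omega^c)\le CT\big((l/y^2)^2+ly^{-1-\gamma}\big)\le C\big(n^{-4\nu}+n^{-7\nu(1+\gamma)}\big)\le Cn^{-4\nu}. \]

Fix a sign and a parity. Let $\xi_1,\ldots,\xi_J$ be the variables $[\pm U_{I_i}(g)/y]_{-1}^1$ for the blocks of that parity, in increasing order. We have $\exp([z]_{-1}^1)\le1+z+z^2$ for all real $z$. So $\E e^{\xi_j}\le1+\alpha_j$, where $\alpha_j$ is $v/y^2$ times the length of the block, and $\sum_j\alpha_j\le t$.

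Put $\Sigma_0=0$, $\Sigma_j=\xi_1+\cdots+\xi_j$, $\Sigma_j^*=\max_{0\le i\le j}\Sigma_i$ and $\tau_z=\inf\{j:\Sigma_j>z\}$. We average over the stopping level, in order to obtain Lipschitz functions of the observations:
\[ \mathsf M_j=\int_{2t}^{2t+1}\exp\big(\Sigma_{\min(j,\tau_z)}\big)\,dz,\qquad H_j=e^{\Sigma_j}\,[2t+1-\Sigma_j^*]_0^1. \]
Then $\mathsf M_0=1$, $0\le H_j\le\mathsf M_j$ and $\mathsf M_j-\mathsf M_{j-1}=H_{j-1}(e^{\xi_j}-1)$.

The value of $H_j$ does not change if $e^{\Sigma_j}$ is replaced by $e^{\min(\Sigma_j,2t+1)}$. So $e^{-2t-1}H_{j-1}$ and $(e^{\xi_j}-1)/e$ are bounded by $1$ and are $2K/y$-Lipschitz in the observations. They depend on two sets of at most $n$ observations, at distance at least $l$. By (\ref{cov}) with $w=2n^{1/2+\nu}$,
\[ \E\mathsf M_j\le(1+\alpha_j)\E\mathsf M_{j-1}+e^{2t+2}\Gamma w^2l^{-\gamma}, \]
and so $\E\mathsf M_J\le e^t(1+Te^{2t+2}\Gamma w^2l^{-\gamma})$. If $\Sigma_J^*>2t+1$, then $\mathsf M_J\ge e^{2t}$. Hence
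\[ P(\Sigma_J^*>2t+1)\le e^{-t}+Ce^tTw^2l^{-\gamma}\le e^{-t}+Cn^{3\nu-8\nu(1+\gamma)}\le e^{-t}+Cn^{-4\nu}. \]

Suppose that $\Omega$ holds, so that the truncation has no effect, and that $\Sigma_J^*\le2t+1$ for the four choices of sign and parity. Then
\[ W_g([1,n])\le2\max_{k\le n}|U_k(g)|\le2y\big(1+2(2t+1)\big)\le14ty=14\sqrt{vnt}.\qedhere \]
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
We have $P(\Delta_n>\varepsilon)\le P_\cF(n,n\varepsilon/M)$, so it suffices to bound $P_\cF$.

\medskip\noindent\textbf{Part 1.} We are in case (I). Let $\nu$ be as in Lemma \ref{gauss}.

\smallskip\noindent\emph{Step 1: chaining.} Let $0\le t\le\frac\nu2\log n$ and $k=\lfloor\nu\log n/(26V)\rfloor$. For $1\le j\le k$, put
\[ t_j=t+13Vj,\qquad v_j=\frac3\rho\,\Gamma^{1/\gamma}b_j^\rho. \]
Then $1\le t_j\le\nu\log n$ and $v_j\ge2^{-j}\ge n^{-\nu}$. By (\ref{var}), Lemma \ref{gauss} applies to every $g\in\cG_j$, and
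\[ \sum_{j=1}^kP_{\cG_j}\big(n,14\sqrt{v_jnt_j}\big)\le\sum_{j=1}^ke^{12Vj}\big(4e^{-t_j}+Cn^{-4\nu}\big)\le3e^{-t}+Cn^{-\nu}. \]
Next, $2^{-k}\le2n^{-\nu\log2/(26V)}$. Lemma \ref{rest} and (\ref{poly}), with $r$ large in terms of $\gamma$ and $V$, give
\[ P_{\cR_k}(n,\sqrt n)\le C\big(2^{-\rho kr/2}+n^{-(\gamma-1)/2}\big)\le Cn^{-\nu}. \]
Since $b_j$ decreases geometrically, there is $v=C_\gamma\Gamma^{1/\gamma}\ge1$ such that $\sqrt n+\sum_{j\le k}14\sqrt{v_jnt_j}\le\sqrt{vn(V+t)}$. By (\ref{chain}),
\[ P_\cF\big(n,\sqrt{vn(V+t)}\big)\le3e^{-t}+Cn^{-\nu}. \]
For $t>\frac\nu2\log n$, the left-hand side is at most $Cn^{-\nu/2}$ by monotonicity. Consequently, for all $n$ and $x$,
\begin{equation}\label{rough}
P_\cF(n,x)\le3\exp\Big(V-\frac{x^2}{vn}\Big)+Cn^{-\nu/2},
\end{equation}
the bound being trivial when $x^2<vnV$.

\smallskip\noindent\emph{Step 2: a first polynomial remainder.} Consider the statement
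\begin{equation}\label{Fq}
P_\cF(n,x)\le A\exp\Big(-\frac{x^2}{vn}\Big)+Cnx^{-q}\qquad\text{for all }n\ge1,\ x>0.
\end{equation}
We check that it holds with $A=3e^V$ and $q=\min\{1+\gamma,(8+4\nu)/(4+\nu)\}>2$. If $x^2\le n^{1+\nu/4}$, then $n^{-\nu/2}\le nx^{-q}$, and we use (\ref{rough}). Otherwise $x>1$ and $nx^{-2}\le x^{-2\nu/(4+\nu)}$. Since $\Lambda(\cF)\le C$ by Lemma \ref{rest}, (\ref{poly}) with $r$ large then gives $P_\cF(n,x)\le Cnx^{-1-\gamma}\le Cnx^{-q}$.

\smallskip\noindent\emph{Step 3: improving the remainder.} Suppose that (\ref{Fq}) holds with $A,v\ge1$ and $2<q\le1+\gamma$. We show that it holds with
\[ A'=C_\gamma A^2,\qquad v'=v/c^2,\qquad q'=\min(2q-2,1+\gamma), \]
where $c$ is the constant of Lemma \ref{square}. Let $z=x^2/(vn)$. If $z<1$, the new bound is trivial once $A'\ge e$. If $z\ge1$, then $2z(n/m)^{1-2\zeta}\ge z+(n/m)^{1/2}$ for $m\le n$. Inserting (\ref{Fq}) in Lemma \ref{square} and using (\ref{gauge}), we get
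\[ P_\cF(n,x)\le8A^2e^{-c^2z}\sum_m\frac nm\,e^{-c^2(n/m)^{1/2}}+C(nx^{-q})^2+Cnx^{-1-\gamma}. \]
The sum over the powers of two $m$ is at most $C_\gamma$. Since $x^2\ge n\ge1$, the last two terms are at most $Cnx^{-q'}$. This proves the claim.

Each application doubles $q-2$, until $q=1+\gamma$ is reached. The number of applications depends only on $\gamma$. We end with $A\le e^{C_\gamma V}$, $v\le C_\gamma\Gamma^{1/\gamma}$ and $q=1+\gamma$. Taking $x=n\varepsilon/M$ gives (\ref{FN}).

\medskip\noindent\textbf{Part 2.} This is Lemma \ref{rest} in case (II), with $k=0$.

\medskip\noindent\textbf{Part 3.} Inequality (\ref{cov}) remains true if $a$ is replaced by $2$ and $\gamma$ is decreased. Case (III) of the lemmas uses the dependence only through (\ref{cov}). As $\tau$ is arbitrary, we may therefore assume that we are in case (III).

Let $k=\lceil\log_2n\rceil+1$. The admissible class $\pi_k\cH$ has at most $e^{6Vk}\le(4n)^{9V}$ elements, so $\Lambda(\pi_k\cH)\le C(\tau)n^\tau$ by Lemma \ref{finite}. For $x<2n$, (\ref{markov}) and Lemma \ref{net} give $P_{\cR_k}(n,x/2)\le2/x\le4nx^{-2}$. Hence
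\[ P_\cF(n,x)\le P_{\pi_k\cH}(n,x/2)+P_{\cR_k}(n,x/2)\le C(\tau)n^{2-\gamma+\tau}x^{-2}. \]
For $x\ge2n$, the left-hand side vanishes. Take $x=n\varepsilon/M$. \qed

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}
We have $|R(\widehat h_n)-\widehat R_n(\widehat h_n)|\le\Delta_n$. Moreover, for every $h\in\cH$,
\[ R(\widehat h_n)\le\widehat R_n(\widehat h_n)+\Delta_n\le\widehat R_n(h)+\Delta_n\le R(h)+2\Delta_n, \]
so $\cE(\widehat h_n)\le2\Delta_n$. If the constants in $\varepsilon_1(n,\delta)$ are large enough, each term on the right of (\ref{FN}) is at most $\delta/2$ at $\varepsilon=\varepsilon_1(n,\delta)$. This proves Theorem \ref{thm1}. Theorem \ref{thm2} follows in the same way from parts 2 and 3 of Proposition \ref{prop}. \qed

\subsection{Proof of Theorem \ref{thm3}}
Since $\cE\le M$, we may assume $n\ge4p$, so that $l\ge n/(8p)$. Let $Mn^{-1/2}\le\varepsilon\le M$ and $\Delta^{(i)}=\sup_h|\widehat R^{(i)}(h)-R(h)|$. Call the index $i$ good if $\Delta^{(i)}\le\varepsilon$, and bad otherwise.

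Suppose that at least $p$ of the $2p-1$ indices are good. For a good $i$, the median of $(d_{ij})_j$ is at most $2\varepsilon$, so the same holds for $\widehat\imath$. Thus $d_{\widehat\imath j}\le2\varepsilon$ for at least $p$ indices $j$, and one of them is good. It follows that $\Delta^{(\widehat\imath)}\le3\varepsilon$ and $\cE(\widetilde h_n)\le6\varepsilon$.

Otherwise, some $p$ indices $i_1<\cdots<i_p$ are all bad; there are at most $4^p$ such choices. Let $\varphi_i=[2\Delta^{(i)}/\varepsilon-1]_0^1$. These functions take values in $[0,1]$, are $MK/(l\varepsilon)$-Lipschitz, and depend on disjoint blocks at distance at least $l$ from each other. A product of at most $p$ of them has the same Lipschitz bound and depends on at most $pl$ observations. Applying (\ref{cov}) $p-1$ times, with $w=pM/\varepsilon$,
\[ P(i_1,\ldots,i_p\text{ are bad})\le\E[\varphi_{i_1}\cdots\varphi_{i_p}]\le P(\Delta_l>\varepsilon/2)^p+p\Gamma(pM/\varepsilon)^al^{-\gamma}. \]
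We bound $P(\Delta_l>\varepsilon/2)$ by (\ref{FN}). As $\varepsilon\ge Mn^{-1/2}$, the polynomial term is at most $Cn^{-(\gamma-1)/2}$. By the choice of $p$, its $p$-th power is at most $Cn^{-\gamma}\le Cn^{-\gamma}(M/\varepsilon)^a$. Using $\min(1,x_1+x_2)^p\le2^p(x_1+x_2^p)$, we obtain
\[ P\big(\cE(\widetilde h_n)>6\varepsilon\big)\le\exp\Big(C_\gamma V-\frac{n\varepsilon^2}{C_\gamma M^2\Gamma^{1/\gamma}}\Big)+\frac{C}{n^\gamma\varepsilon^a}. \]
This inequality is trivial for $\varepsilon>M$, and also for $\varepsilon<Mn^{-1/2}$ if $C_\gamma\ge1$. It remains to choose $\varepsilon$ so that each term is at most $\delta/2$. \qed

\subsection{Proof of Theorem \ref{thm4}}
The upper bounds follow from Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}, together with $\cE\le2$. For the lower bounds, fix $x_0\in\mathcal X$ and let $X_t=x_0$ for all $t$. The class $\cH$ contains the constants $\pm1$, and $|h(x_0)|\le1$ on $\cH$. So, with $\mu=\E Y_0$,
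\[ R(h)=1-\mu h(x_0),\qquad\cE(h)=|\mu|-\mu h(x_0). \]

\medskip\noindent\emph{A family of processes.} Let $m\ge1$ be an integer, $\pi\in(0,1/2]$ and $\mu_0,\mu_1\in[-1,1]$. Let $(\omega_t)$ be the stationary Markov chain on $\{0,1\}$ which, at each step, is redrawn from the Bernoulli$(\pi)$ law with probability $1/m$ and is left unchanged otherwise. Let $(\upsilon_t)$ be i.i.d., uniform on $[0,1]$ and independent of the chain. Set $Y_t=1$ if $\upsilon_t\le(1+\mu_{\omega_t})/2$, and $Y_t=-1$ otherwise. This process is stationary and ergodic, with $\mu=(1-\pi)\mu_0+\pi\mu_1$.

Let $g_1,g_2$ be as in Definition \ref{defwd}, and put
\[ D_1=\E[g_1\mid\omega_{s_u}=1]-\E[g_1\mid\omega_{s_u}=0],\qquad D_2=\E[g_2\mid\omega_{t_1}=1]-\E[g_2\mid\omega_{t_1}=0]. \]
By the Markov property,
\[ |\cov(g_1,g_2)|=|D_1D_2|\,\pi(1-\pi)(1-1/m)^{t_1-s_u}\le|D_1D_2|\,\pi e^{-r/m}. \]
Clearly $|D_1|\le2$. If two versions of the chain are used with the same variables $\upsilon_t$, the labels satisfy $\E|Y_t-Y_t'|\le|\mu_1-\mu_0|$. Hence $|D_1|\le u\lip(g_1)|\mu_1-\mu_0|$ and $|D_2|\le v\lip(g_2)|\mu_1-\mu_0|$. For each of the four functions $\psi$, we may thus take $\epsilon(r)=2\pi|\mu_1-\mu_0|^ae^{-r/m}$. Since $e^{-r/m}\le(\gamma m/r)^\gamma$, the law of the process belongs to $\mathcal P$ as soon as
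\begin{equation}\label{member}
\pi\,|\mu_1-\mu_0|^a\,m^\gamma\le c_*:=\min\{1,\ c_\epsilon/(2\gamma^\gamma)\}.
\end{equation}

\medskip\noindent\emph{Bounds for all rules.} We use Le Cam's two-point method \cite[Chapter 2]{Tsy}. Let $P_+,P_-\in\mathcal P$ have means $\mu\ge t$ and $\mu\le-t$ respectively, and let $p_\pm$ be the corresponding laws of $(Y_1,\ldots,Y_n)$. For any rule,
\[ P_+\big(\cE(\bar h_n)\ge t\big)+P_-\big(\cE(\bar h_n)\ge t\big)\ge P_+\big(\bar h_n(x_0)\le0\big)+P_-\big(\bar h_n(x_0)>0\big)\ge\sum\min(p_+,p_-). \]
So $\mathfrak q(\bar h_n,\delta)\ge t$ whenever the last sum, called the overlap, exceeds $2\delta$. We make three choices, each of which satisfies (\ref{member}).

(1) Take $\mu_0=\mu_1=\pm t$ with $t=\frac12\min\{1,\sqrt{\log(1/\delta)/n}\}$. The labels are i.i.d. By the Cauchy--Schwarz inequality, the overlap is at least
\[ \tfrac12\Big(\sum\sqrt{p_+p_-}\Big)^2=\tfrac12(1-t^2)^n\ge\tfrac12e^{-2nt^2}\ge\tfrac12\sqrt\delta>2\delta. \]
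Thus
\begin{equation}\label{L1}
\mathfrak q(\bar h_n,\delta)\ge\tfrac12\min\big\{1,\sqrt{\log(1/\delta)/n}\big\}.
\end{equation}

(2) Take $m=2n$, $\pi=8\delta$, $\mu_1=0$ and $\mu_0=\pm2t$, where $2t=\min\{1,(c_*/(\pi m^\gamma))^{1/a}\}$. Then $|\mu|\ge t$. The event $\omega_1=\cdots=\omega_n=1$ has probability at least $\pi(1-1/(2n))^{n-1}\ge4\delta$. On this event the labels are fair coin tosses under both laws, so the overlap is at least $4\delta$. Thus
\begin{equation}\label{L2}
\mathfrak q(\bar h_n,\delta)\gtrsim\min\big\{1,(n^\gamma\delta)^{-1/a}\big\}.
\end{equation}

(3) Take $m=\lceil n^{1/(\gamma+1)}\rceil$, $\pi=c_*m^{-\gamma}/2$, $\mu_0=0$ and $\mu_1=\pm1$. Then $|\mu|=\pi$. The event $\omega_1=\cdots=\omega_n=0$ has probability at least $(1-\pi)(1-n\pi/m)\ge1/4$, and on it the labels are again fair coin tosses under both laws. Thus
\begin{equation}\label{L3}
\mathfrak q(\bar h_n,\delta)\gtrsim n^{-\gamma/(\gamma+1)}.
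\end{equation}

\medskip\noindent\emph{A bound for ERM.} Let $\bar m=\min\{n/2,(c_*n/(128\delta))^{1/(\gamma+1)}\}$ and $m=\lfloor\bar m\rfloor$. We show that
\begin{equation}\label{L4}
\mathfrak q(\widehat h_n,\delta)\gtrsim\bar m/n\asymp\min\big\{1,(n^\gamma\delta)^{-1/(\gamma+1)}\big\}.
\end{equation}
If $m<4\sqrt n$, then $\bar m/n\le5/\sqrt n$, and (\ref{L1}) suffices. Otherwise, take
\[ \mu_0=\frac m{2n},\qquad\mu_1=-1,\qquad\pi=\frac{32\delta m}n\le\frac m{8n}\le\frac1{16}. \]
Then (\ref{member}) holds, and $\mu\ge m/(4n)$. For $1\le i\le n-m$, the events
\[ \{\omega_1=\cdots=\omega_i=0,\ \omega_{i+1}=\cdots=\omega_{i+m}=1\} \]
are disjoint. Each of them has probability at least
\[ (1-\pi)\Big(1-\frac{n\pi}m\Big)\frac\pi m\Big(1-\frac1m\Big)^{m-1}\ge\frac{15}{16}\cdot\frac78\cdot\frac{\pi}{em}\ge\frac\pi{4m}. \]
There are at least $n/2$ such events, so their union has probability at least $n\pi/(8m)=4\delta$.

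Given a path of the chain in this union, $Y_1+\cdots+Y_n$ has mean at most $n\mu_0-m=-m/2\le-2\sqrt n$ and variance at most $n$. By Chebyshev's inequality, it is negative with conditional probability at least $3/4$. When it is negative, every empirical minimizer satisfies $\widehat h_n(x_0)=-1$, and then $\cE(\widehat h_n)=2\mu\ge m/(2n)$. This happens with probability at least $3\delta>\delta$, which proves (\ref{L4}).

Part (i) follows from (\ref{L1}), (\ref{L2}) and (\ref{L4}), part (ii) from (\ref{L3}) and (\ref{L4}), and part (iii) from (\ref{L2}). \qed

\end{document}
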